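\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Credit vs.\ Discount-Based Congestion Pricing on a Single Edge: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-income drivers can be helped onto a tolled express lane through credit-based congestion pricing (CBCP) or discount-based congestion pricing (DBCP). Chiu, Jalota and Pavone determined which policy gives these users more express lane access on a single two-lane edge over one period. Their setting has one eligible group, alone or with an equally large ineligible group that values time more. The lanes share an increasing, convex latency function with positive third derivative, and the toll is positive and below an explicit bound. We give a short, self-contained proof of their comparison theorems, with misprints corrected and under slightly weaker assumptions on the latency. A credit is equivalent to letting a fixed fraction of eligible users travel free, so one formula computes the equilibria of both policies. The comparison then reduces to the monotonicity of one explicit quotient. No convex programs, Lagrange multipliers or implicit differentiation are needed.
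\end{abstract}

\section{Introduction}

Express lane tolls offer a faster trip to those who can pay, and may exclude those who cannot. Two remedies are in use. A \emph{credit-based} (CBCP) policy gives eligible users a budget to spend on tolls, while a \emph{discount-based} (DBCP) policy waives a fraction $\alpha$ of each toll. A planner who wants eligible users to reach the express lane must choose between them.

Chiu, Jalota and Pavone \cite{CJP} analyzed this choice on a single edge over one period. Their main result, \cite[Theorem 5.4]{CJP}, concerns one eligible and one ineligible group. It shows that discounts outperform credits on an interval of values of $\alpha$, which may reach $1$, stop short of $1$, or be empty. A companion result, \cite[Theorem 5.2]{CJP}, treats an eligible group alone. Their proof first develops convex programs and uniqueness results for general networks. It then analyzes four Karush--Kuhn--Tucker (KKT) systems, with up to thirteen variables, computes second derivatives of two implicitly defined functions, and gives a separate crossing argument in each case.

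We prove both comparison theorems, and the equilibrium formulas behind them, directly from the definitions. Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} gives the model and the assumptions used throughout. The proof has three steps, stated in Section \ref{sec:char}:
\begin{enumerate}
\item A credit worth a fraction $\alpha$ of the toll splits the eligible group into a mass $\alpha$ that travels free and a mass $1-\alpha$ that faces the full toll. This removes the budget constraint (Lemma \ref{lem:split}).
\item Users fill the express lane in increasing order of toll divided by value of time. The resulting formula gives existence and uniqueness, and replaces all four KKT systems (Lemma \ref{lem:fill}).
\item To compare a flow with $\alpha$, it is enough to evaluate the express lane's time saving at $\alpha$. This replaces the implicit differentiation and both crossing arguments by the monotonicity of a chord slope (Lemma \ref{lem:cross}).
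\end{enumerate}
Section \ref{sec:compare} states the four resulting theorems, numbered as in \cite{CJP}, and Section \ref{sec:conclusion} concludes. The two appendices contain the complete proofs. The general-network results of \cite[Section 4]{CJP} are neither used nor reproved.

\paragraph{Notation}
For $a\le b$, we write $[t]_a^b:=\min\{b,\max\{a,t\}\}$ for the point of $[a,b]$ nearest to $t$.

\section{Related Work}\label{sec:related}

Jalota, Lazarus, Bayen and Pavone \cite{JLBP} introduced an express lane model in which only eligible users receive non-tradable credits. Chiu, Jalota and Pavone \cite{CJP} added out-of-pocket payments by eligible users and the comparison with discounts. The model, formulas and thresholds below are theirs. So are the intuition that one group prices the other out, and the use of convexity to obtain a single crossing. We know of no proof of their comparison theorems other than the original.

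Our method draws on standard ideas about Wardrop equilibria \cite{Wardrop}. That users sort themselves by their sensitivity to tolls is classical; see Cole, Dodis and Roughgarden \cite{CDR}. Pulyassary, Yang, Zhang and Wu \cite{PYZW} describe toll lane equilibria through the latency difference between the lanes, a quantity that also appears in the bang-per-buck ratio of \cite{JLBP}. Lemma \ref{lem:fill} is an explicit form of these ideas, and we claim no novelty for the principle. Our contribution is to bring credits within its scope, and to carry out the comparison on an explicit function of the latency.

\section{DBCP and CBCP Equilibria}\label{sec:model}

We recall the single-edge, single-period model of \cite[Section 5]{CJP}.

\subsection{Setup}

A road has an express lane with toll $\tau$ and a free general purpose lane. An \emph{eligible} group has demand $1$ and value of time (VoT) $v^E>0$. In \emph{Case 1} it is alone, and the total demand is $D=1$. In \emph{Case 2} there is also an \emph{ineligible} group with demand $1$ and VoT $v^I>v^E$, and $D=2$. When the express lane carries flow $x$, the two lanes have travel times $\ell(x)$ and $\ell(D-x)$.

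\begin{assumption}\label{ass}
On $[0,D]$, the latency $\ell$ is strictly increasing and twice differentiable, and $\ell''$ is strictly increasing. The toll satisfies $0<\tau<v^E(\ell(D)-\ell(0))$.
\end{assumption}

In \cite{CJP}, $\ell$ is in addition positive and strictly convex, with $\ell'''>0$. The upper bound on $\tau$ is the same. Positivity of $\tau$ is implicit there: without a toll, the eligible flow in Case 2 is undetermined.

\subsection{Policies and Equilibria}

A group with VoT $v$ that sends flow $u\in[0,1]$ to the express lane, and pays $P$ out of pocket, has cost
\begin{equation}\label{eq:cost}
v\big(u\,\ell(x)+(1-u)\,\ell(D-x)\big)+P.
\end{equation}
The ineligible group chooses its express lane flow $z\in[0,1]$ and pays $\tau z$; in Case 1 we set $z=0$. For a subsidy level $\alpha\in[0,1]$, the eligible group chooses its express lane flow $y$ as follows.
\begin{itemize}
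\item Under the \emph{$(\tau,\alpha)$-DBCP policy}, it chooses $y\in[0,1]$ and pays $(1-\alpha)\tau y$.
\item Under the \emph{$(\tau,\alpha\tau)$-CBCP policy}, it chooses a credit-funded flow $\tilde y\ge0$ and a self-funded flow $\hat y\ge0$, with $y=\tilde y+\hat y\le1$ and $\tau\tilde y\le\alpha\tau$. It pays $\tau\hat y$.
\end{itemize}

\begin{definition}[\textbf{Equilibrium}]
Feasible choices form an equilibrium if each group's choice minimizes its cost \eqref{eq:cost}, with $x$ held fixed at the value $y+z$ that these choices produce.
\end{definition}

Since the costs are affine for fixed $x$, this is the variational inequality of \cite[Definitions 3.1 and 3.2]{CJP}. We write $y^C(\alpha)$ and $y^D(\alpha)$ for the equilibrium value of $y$ under the CBCP and DBCP policies, whenever it is unique.

\section{Equilibria Characterization}\label{sec:char}

Assumption \ref{ass} is in force from now on. We measure the toll in units of time by setting $p:=\tau/v^E$ and, in Case 2, $q:=\tau/v^I<p$. The express lane saves the time
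\[
\Delta(x):=\ell(D-x)-\ell(x),\qquad x\in[0,D].
\]
This function is continuous and strictly decreasing, with $\Delta(0)>p>0=\Delta(D/2)$. Let
\[
h:[0,\Delta(0)]\to[0,D/2]
\]
be the inverse of its restriction to $[0,D/2]$. Thus $h(r)$ is the flow at which a user facing the price $r$ is indifferent between the lanes.

\subsection{Credits as Toll Exemptions}

A \emph{class} is a pair $(m,r)$ consisting of a mass $m\ge0$ and a price $r\in[0,\Delta(0)]$. Consider classes $(m_j,r_j)$ of total mass $D$, and flows $u_j\in[0,m_j]$ with sum $x$. We call these flows a \emph{class equilibrium} if each $u_j$ maximizes $u\mapsto(\Delta(x)-r_j)u$ on $[0,m_j]$. Equivalently, for every $j$,
\begin{equation}\label{eq:W}
u_j>0\ \Rightarrow\ x\le h(r_j),\qquad\quad u_j<m_j\ \Rightarrow\ x\ge h(r_j).
\end{equation}

\begin{lemma}\label{lem:split}
The equilibria of each policy are exactly the class equilibria of the following classes:
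\begin{itemize}
\item under DBCP, the class $(1,(1-\alpha)p)$, with flow $y$;
\item under CBCP, the classes $(\alpha,0)$ and $(1-\alpha,p)$, with flows $\tilde y$ and $\hat y$;
\end{itemize}
together, in Case 2, with the class $(1,q)$, with flow $z$.
\end{lemma}
\begin{proof}See Appendix \ref{app:split}.\end{proof}

\subsection{Existence and Uniqueness of Flows}

\begin{lemma}\label{lem:fill}
Suppose $r_1<\dots<r_n$, and let $M_j:=\sum_{i<j}m_i$. There is exactly one class equilibrium, namely
\begin{equation}\label{eq:fill}
u_j=\big[h(r_j)-M_j\big]_0^{m_j},\qquad j=1,\dots,n.
\end{equation}
\end{lemma}
\begin{proof}See Appendix \ref{app:fill}.\end{proof}

In words, classes enter in order of price, and each stops when it is exhausted or indifferent.

\subsection{A Sign Test for Discounted Flows}

Define
\[
Y(\alpha):=h\big((1-\alpha)p\big)\quad(0\le\alpha\le1),\qquad
S(\alpha):=\frac{\Delta(\alpha)}{1-\alpha}\quad(0\le\alpha<1).
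\]
By the definition of $h$, the number $Y(\alpha)$ is the unique solution $y\in[0,D]$ of
\begin{equation}\label{eq:Y}
v^E\ell(y)+(1-\alpha)\tau=v^E\ell(D-y).
\end{equation}

\begin{lemma}\label{lem:cross}
In both Case 1 and Case 2:
\begin{enumerate}
\item[(a)] $Y(\alpha)-\alpha$ has the same sign as $S(\alpha)-p$, for every $\alpha\in[0,1)$.
\item[(b)] $S$ is strictly decreasing on $[0,D/2)$.
\item[(c)] $Y$ is strictly increasing and strictly convex on $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{app:cross}.\end{proof}

\section{Budget vs Discount}\label{sec:compare}

We now state the four theorems of \cite[Section 5]{CJP}. Remark \ref{rem:print} records how they differ from the printed statements.

\subsection{Case 1: An Eligible Group Alone}

\begin{theorem}\label{thm:flow1}
In Case 1, under Assumption \ref{ass}, exactly one $\alpha_1\in(0,1/2)$ satisfies $v^E\ell(\alpha_1)+\tau=v^E\ell(1-\alpha_1)$. For every $\alpha\in[0,1]$, each policy has a unique equilibrium. We have
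\[
y^C(\alpha)=\begin{cases}\alpha_1,&0\le\alpha\le\alpha_1,\\ \alpha,&\alpha_1\le\alpha\le1/2,\\ 1/2,&1/2\le\alpha\le1,\end{cases}
\]
and $y^D(\alpha)=Y(\alpha)$, the unique solution of \eqref{eq:Y} with $D=1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:flow1}.\end{proof}

\begin{theorem}\label{thm:comp1}
In Case 1, under Assumption \ref{ass}, $y^D$ is strictly increasing and strictly convex. Exactly one $\alpha_2\in(\alpha_1,1/2)$ satisfies $v^E\ell(\alpha_2)+(1-\alpha_2)\tau=v^E\ell(1-\alpha_2)$. We have $y^D>y^C$ on $(0,\alpha_2)$ and $y^D<y^C$ on $(\alpha_2,1)$.
\end{theorem}
\begin{proof}See Appendix \ref{app:comp1}.\end{proof}

\subsection{Case 2: An Eligible and an Ineligible Group}

Let $\alpha_0:=1-v^E/v^I\in(0,1)$. At this discount, the two groups face the same price: $(1-\alpha_0)p=q$.

\begin{theorem}\label{thm:flow2}
In Case 2, under Assumption \ref{ass}:
\begin{enumerate}
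\item For every $\alpha\in[0,1]$, there is a unique CBCP equilibrium, and $y^C(\alpha)=\alpha$.
\item For every $\alpha\ne\alpha_0$, there is a unique DBCP equilibrium. On $[0,\alpha_0)$ we have $y^D=0$. On $(\alpha_0,1]$ we have $y^D=Y$, the unique solution of \eqref{eq:Y} with $D=2$, which is strictly increasing and strictly convex.
\item At $\alpha=\alpha_0$, the values of $y$ at DBCP equilibria form the interval $[0,Y(\alpha_0)]$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:flow2}.\end{proof}

\begin{theorem}[\textbf{Main Comparison Theorem}]\label{thm:comp2}
In Case 2, under Assumption \ref{ass}, the equation
\begin{equation}\label{eq:a3}
v^E\ell(\alpha)+(1-\alpha)\tau=v^E\ell(2-\alpha)
\end{equation}
has a root $\alpha_3\in(0,1)$ if and only if $\tau>2v^E\ell'(1)$, and it has at most one such root. Moreover:
\begin{enumerate}
\item If $\tau\le2v^E\ell'(1)$, then $y^D<y^C$ on $(0,\alpha_0)$, and $y^D>y^C$ on $(\alpha_0,1)$.
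\item If $\tau>2v^E\ell'(1)$ and $\alpha_0\le\alpha_3$, then $y^D<y^C$ on $(0,\alpha_0)\cup(\alpha_3,1)$, and $y^D>y^C$ on $(\alpha_0,\alpha_3)$.
\item If $\tau>2v^E\ell'(1)$ and $\alpha_0>\alpha_3$, then $y^D<y^C$ on $(0,1)$. At $\alpha=\alpha_0$, this holds for every DBCP equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{app:comp2}.\end{proof}

In words, for $\alpha\in(0,1)$ other than $\alpha_0$, the discount wins exactly when two conditions hold. Eligible users must face the lower price, and the discounted toll must be less than the value of the time saved when the express lane carries flow $\alpha$.

\begin{remark}\label{rem:print}
We have added the boundary cases and corrected the following misprints in \cite{CJP}. Theorems 5.1 and 5.3 there print $\ell(y^D(D-\alpha))$ for $\ell(D-y^D(\alpha))$, and two intervals in the formula for $y^C$ have wrong endpoints. Theorem 5.4 there has $\ell(1-\alpha)$ on the right of \eqref{eq:a3} and asserts that $\alpha_3$ always exists. Its third item also repeats the hypothesis of the second, with an incompatible conclusion.

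The corrected statement is the one argued in \cite[Appendix B.4]{CJP} and illustrated in \cite[Figure 2]{CJP}. For example, that figure uses $\ell(x)=x^4/16$, $v^E=1$ and $\tau=0.7$. The printed equation then has no root in $(0,1)$, since $0.7(1-\alpha)>(1-\alpha)^4/16$. In contrast, $S(\alpha)=(1+(1-\alpha)^2)/2$ gives $\alpha_3=1-\sqrt{0.4}\approx0.368$, the value in the caption.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

On a single edge over one period, credits and discounts both amount to class-specific prices. Under Assumption \ref{ass}, the comparison of \cite{CJP} follows from the order of these prices and the sign of $S-p$. Lemmas \ref{lem:split} and \ref{lem:fill} use only continuity and strict monotonicity of $\ell$. The condition on $\ell''$ enters once, to make $\Delta$ strictly convex on $[0,D/2]$. With several edges or periods, users must also decide where to spend their credit, and our argument does not address that problem.

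\appendix

\section{Section \ref{sec:char} Proofs}

\subsection{Proof of Lemma \ref{lem:split}}\label{app:split}

For fixed $x$, minimizing \eqref{eq:cost} means maximizing $\Delta(x)u-P/v$. For the ineligible group, and for the eligible group under DBCP, this is already the problem of the stated class. Under CBCP, the eligible group maximizes
\[
\Delta(x)\,\tilde y+(\Delta(x)-p)\,\hat y
\]
over a compact set containing the box $[0,\alpha]\times[0,1-\alpha]$. A feasible point outside the box has $\hat y>1-\alpha$, and hence $\tilde y<\alpha$. Moving a small amount $\varepsilon>0$ from $\hat y$ to $\tilde y$ is then feasible and gains $p\varepsilon$. So the maximizers are exactly those over the box, where the problem separates into the two stated classes. \qed

\subsection{Proof of Lemma \ref{lem:fill}}\label{app:fill}

Write $h_j:=h(r_j)$, so that $h_1>\dots>h_n$. For flows $u_j\in[0,m_j]$, formula \eqref{eq:fill} says exactly that, for every $j$,
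\begin{equation}\label{eq:P}
u_j>0\ \Rightarrow\ M_j+u_j\le h_j,\qquad\quad u_j<m_j\ \Rightarrow\ M_j+u_j\ge h_j.
\end{equation}
We show that this is equivalent to \eqref{eq:W}.

Assume \eqref{eq:W}. If $u_j>0$, then $x\le h_j<h_i$ for all $i<j$. These classes have $u_i=m_i$, so $M_j+u_j\le x\le h_j$. If $u_j<m_j$, then $x\ge h_j>h_i$ for all $i>j$. These classes have $u_i=0$, so $M_j+u_j\ge x\ge h_j$.

Assume \eqref{eq:P}. If $u_j>0$, let $k\ge j$ be the last index with $u_k>0$. Then $x\le M_k+u_k\le h_k\le h_j$. If $u_j<m_j$, let $k\le j$ be the first index with $u_k<m_k$. Then $x\ge M_k+u_k\ge h_k\ge h_j$. \qed

\subsection{Proof of Lemma \ref{lem:cross}}\label{app:cross}

Part (a) holds because $\Delta$ is strictly decreasing and
\[
\Delta(\alpha)-\Delta(Y(\alpha))=(1-\alpha)\big(S(\alpha)-p\big).
\]
Put $c:=D/2\le1$. For $x<c$ we have $\Delta''(x)=\ell''(D-x)-\ell''(x)>0$, so $\Delta$ is strictly convex on $[0,c]$. For $\alpha\in[0,c)$,
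\[
S(\alpha)=\frac{\Delta(\alpha)-\Delta(c)}{c-\alpha}\cdot\frac{c-\alpha}{1-\alpha}.
\]
Both factors are positive. The first is minus the slope of the chord of $\Delta$ over $[\alpha,c]$, so it is strictly decreasing. The second is nonincreasing, since $c\le1$. This proves (b).

Finally, $h$ is the inverse of a strictly decreasing, strictly convex function, so it has both properties. Composing it with the strictly decreasing affine map $\alpha\mapsto(1-\alpha)p$ gives (c). \qed

\section{Section \ref{sec:compare} Proofs}

\subsection{Proof of Theorem \ref{thm:flow1}}\label{app:flow1}

The equation for $\alpha_1$ reads $\Delta(\alpha_1)=p$, so $\alpha_1=h(p)\in(0,1/2)$. Since $h(0)=1/2$, Lemmas \ref{lem:split} and \ref{lem:fill} give unique equilibria, with $y^D(\alpha)=[Y(\alpha)]_0^1=Y(\alpha)$ and
\[
y^C(\alpha)=[1/2]_0^{\alpha}+[\alpha_1-\alpha]_0^{1-\alpha}=\min\{\alpha,1/2\}+\max\{\alpha_1-\alpha,0\}.
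\]
This is the stated formula. \qed

\subsection{Proof of Theorem \ref{thm:comp1}}\label{app:comp1}

The first claim is Lemma \ref{lem:cross}(c). For $\alpha\in(0,1)$, it gives $\alpha_1=Y(0)<Y(\alpha)<Y(1)=1/2$. Replacing $\alpha$ by $y^C(\alpha)=[\alpha]_{\alpha_1}^{1/2}$ therefore does not change its position relative to $Y(\alpha)$. By Lemma \ref{lem:cross}(a), $y^D-y^C$ has the sign of $S-p$ on $(0,1)$.

By Lemma \ref{lem:cross}(b), the continuous function $S$ decreases strictly from $S(0)>p$ to $S(1/2)=0$, and it is negative on $(1/2,1)$. So $S-p$ has a single zero $\alpha_2\in(0,1/2)$, where it changes from positive to negative. The equation $S(\alpha_2)=p$ is the one in the theorem, and $\alpha_2=Y(\alpha_2)>\alpha_1$. \qed

\subsection{Proof of Theorem \ref{thm:flow2}}\label{app:flow2}

We apply Lemmas \ref{lem:split} and \ref{lem:fill}. Here $h\le h(0)=1$, so a class preceded by mass at least $1$ has zero flow.

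Under CBCP, the order of the classes is $(\alpha,0)$, $(1,q)$, $(1-\alpha,p)$. Thus $\tilde y=[1]_0^\alpha=\alpha$ and $\hat y=0$.

Under DBCP, the eligible class comes second if $\alpha<\alpha_0$, giving $y=0$. It comes first if $\alpha>\alpha_0$, giving $y=Y(\alpha)$, to which Lemma \ref{lem:cross}(c) applies.

At $\alpha=\alpha_0$, both prices equal $q$, and \eqref{eq:W} forces $y=0$ or $y\le x\le h(q)=Y(\alpha_0)$. Conversely, any $y,z\ge0$ with $y+z=h(q)$ are feasible and satisfy \eqref{eq:W}. \qed

\subsection{Proof of Theorem \ref{thm:comp2}}\label{app:comp2}

On $(0,1)$, equation \eqref{eq:a3} reads $S(\alpha)=p$. By Lemma \ref{lem:cross}(b), the continuous function $S$ decreases strictly on $[0,1)$, from $S(0)>p$ to the limit
\[
\lim_{\alpha\uparrow1}S(\alpha)=-\Delta'(1)=2\ell'(1).
\]
If $p\le2\ell'(1)$, then $S-p$ is positive throughout. Otherwise it has a single zero $\alpha_3\in(0,1)$, where it changes from positive to negative.

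Now use Theorem \ref{thm:flow2}. On $(0,\alpha_0)$, we have $y^D(\alpha)=0<\alpha=y^C(\alpha)$. On $(\alpha_0,1)$, the difference $y^D(\alpha)-y^C(\alpha)=Y(\alpha)-\alpha$ has the sign of $S(\alpha)-p$, by Lemma \ref{lem:cross}(a). Finally, if $\alpha_0>\alpha_3$, then every DBCP equilibrium at $\alpha_0$ has $y\le Y(\alpha_0)<\alpha_0=y^C(\alpha_0)$. All three items follow. \qed

\end{document}
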